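# Sharp bounds on what non-separability adds to prediction for diffusion-based Matérn fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion-based spatio-temporal Matérn fields are non-separable, and numerical studies suggest that this helps forecasting more than interpolation. We ask how much the optimal predictor can gain over the best separable one, and answer this for exact observations and all parameter values. In forecasting the gain is always bounded. Its short-horizon limit is an explicit ratio of gamma functions, which exceeds one only for super-critical models. In interpolation the gain can be unbounded. We determine, up to constants, the smallest error variance that the true model attains on any station network where separable models have error variance at least $v$. In two or more dimensions it is of order $v$ for spatial smoothness $\nu_s<1$ and of order $v/\log(1/v)$ for $\nu_s=1$. For $\nu_s>1$ it is of order $v^{\min(\nu_s,k)}$, with a logarithmic factor when $\nu_s=k$, where $k=1+\lceil\alpha_s/2\rceil$ and $\alpha_s$ is the order of the diffusion operator. Ordinary diffusion can therefore square the interpolation error variance, but can do no more.

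## 1. Introduction

### 1.1. Does non-separability improve prediction?

Separable space-time covariances are convenient but hard to justify physically. Lindgren et al. (2024) proposed a non-separable alternative, the diffusion-based extension of the Matérn field (DEMF). In their temperature application, separable and non-separable models had almost identical leave-one-out scores but different forecast scores. They concluded that non-separability probably matters little for interpolation, while it may matter for forecasting. The simulations of Furset et al. (2026) point the same way.

Such experiments compare a few fitted models on a few designs. Here we let the separable competitor use the best possible spatial and temporal factors, and ask how far behind it can fall on any network of stations. At high resolution the ordering of the two tasks can be reversed. For the critical diffusion model that Lindgren et al. (2024) suggest as a default, the forecasting gain disappears and the interpolation gain is unbounded.

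### 1.2. The diffusion-based Matérn family

After rescaling space, time and amplitude, the field DEMF$(\alpha_t,\alpha_s,\alpha_e)$ is the centred stationary Gaussian process $u(s,t)$ on $\mathbb R^d\times\mathbb R$ with spectral density
$$
f(\xi,\omega)=\lambda^{-\alpha_e}(\omega^2+\lambda^{\alpha_s})^{-\alpha_t},\qquad \lambda=1+|\xi|^2. \tag{1}
$$
Here $\alpha_t>1/2$, $\alpha_s,\alpha_e\ge0$, and $\alpha=\alpha_e+\alpha_s(\alpha_t-1/2)>d/2$. The spatial margin has spectral density $\bar f=\int f\,d\omega\propto\lambda^{-\alpha}$, so it is a Matérn field. The smoothness indices are
$$
\nu_s=\alpha-d/2,\qquad \nu_t=\min(\alpha_t-1/2,\ \nu_s/\alpha_s).
$$
The field is separable when $\alpha_s=0$, and **we assume $\alpha_s>0$ throughout**. It is called sub-critical, critical or super-critical according as $\alpha_e>d/2$, $\alpha_e=d/2$ or $\alpha_e<d/2$.

### 1.3. Earlier comparisons of predictors

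A separable model ignores part of the data on a product design. This is the autokrigeability property of multivariate geostatistics (Wackernagel, 2003). Zhang and Cai (2015) asked how much cokriging can improve on kriging, and found a constant factor for a bivariate exponential model on a regular design.

Stein (2005, 2011) showed that separable models can lack a screening effect. His examples also show that prediction for smooth fields depends on which derivatives the nearby observations reveal, and our constructions build on this idea. Lower bounds on prediction errors in terms of the distance to the data are well known (Xue and Xiao, 2011; Karvonen, 2022). They do not compare two predictors on the same irregular network. To our knowledge, neither the sharp orders in Theorem 1 nor the constant in Theorem 2 has appeared before.

Several of our tools are classical. Treating temporal frequencies one at a time is standard for monitoring data (Stein, 2009). The telescoping argument in Lemma 5 adapts a device from Littlewood–Paley theory (Meyer, 1981). The special role of integer smoothness resembles the exceptional orders in the interpolation of Sobolev spaces with boundary conditions (Lions and Magenes, 1972). Theorem 2 reflects the local resemblance of the temporal margin to fractional Brownian motion, which is known for the stochastic heat equation (Lei and Nualart, 2009).

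### 1.4. Outline

Section 2 defines the errors to be compared. Section 3 gives the results and evaluates them for specific models, and Section 4 discusses their scope. Appendix A contains four analytical lemmas, and Appendix B the proofs of the main results.

## 2. The best separable predictor

For a positive, even, integrable function $w$ and a set $A$, define
$$
K(w;A)=\inf\int\Big|1-\sum_j c_j\mathrm e^{i\xi\cdot x_j}\Big|^2w(\xi)\,d\xi,
$$
where the infimum is over finite sums with $x_j\in A$. This is the kriging variance at the origin for spectral density $w$ and data on $A$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities whose constants depend only on $d,\alpha_t,\alpha_s,\alpha_e$.

**Lemma 1.** *Suppose that $u(0,0)$ is kriged from a finite product set $S\times T$, using a strictly positive definite working covariance $R_s(s,s')R_t(t,t')$. If $0\in T$, only the data at time $0$ receive weight, and the weights are the kriging weights for $R_s$. If $0\in S$, the same holds with space and time exchanged.*

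*Proof.* The weight vector is the Kronecker product of the spatial and temporal kriging weights. The weights for predicting an observed point form a coordinate vector. ∎

In the *interpolation* problem we predict $u(0,0)$ from complete records at a set $S\not\ni0$ of stations. Minimise the true mean squared error over all separable working models, and over all finite product subsets of the data that include time $0$. By Lemma 1 the result is $V^{\rm sep}$ below, which we compare with the optimal error:
$$
V^{\rm sep}(S)=K(\bar f;S),\qquad V^{\rm opt}(S)=K(f;S\times\mathbb R).
$$

In the *forecasting* problem the stations include the target site, $0\in S$, and the records end at time $-t$. With $g(\omega)=\int f\,d\xi$, the corresponding errors are
$$
W^{\rm sep}(t)=K(g;(-\infty,-t]),\qquad W^{\rm opt}(t,S)=K(f;S\times(-\infty,-t]).
$$
In both problems the product of the true margins is a best separable model. We call the ratio of the separable error to the optimal error the *gain*.

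**Lemma 2.** *For $S\subset\mathbb R^d$ and $T\subset\mathbb R$,*
$$
K(f;S\times\mathbb R)=\int K(f(\cdot,\omega);S)\,d\omega,\qquad K(f;\mathbb R^d\times T)=\int K(f(\xi,\cdot);T)\,d\xi .
$$

*Proof.* The two identities have the same proof, so consider the first. Fixing $\omega$ in any predictor gives the inequality $\ge$.

For finite $S$, the optimal weights $c_j(\omega)$ are measurable. Replace them by zero where $\max_j|c_j(\omega)|>N$. Trigonometric polynomials are dense in $L^2(g\,d\omega)$, so the truncated weights define a limit of admissible predictors. Letting $N\to\infty$ gives $\le$ by dominated convergence. For general $S$, use finite sets increasing to a dense subset. ∎

## 3. Interpolation and forecasting properties

### 3.1. Interpolation from arbitrary networks

The largest possible benefit of non-separability is described by
$$
\Psi(v)=\inf\{V^{\rm opt}(S):\ S\text{ finite},\ V^{\rm sep}(S)\ge v\}.
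$$

**Theorem 1.** *Let $k=1+\lceil\alpha_s/2\rceil$. The following hold as $v\to0$.*

*(a) If $\nu_s<1$, or if $d=1$ and $\nu_s$ is not an integer, then $\Psi(v)\asymp v$.*

*(b) If $\nu_s=1$, or if $d=1$ and $\nu_s$ is an integer, then $\Psi(v)\asymp v/\log(1/v)$.*

*(c) If $d\ge2$ and $\nu_s>1$, then*
$$
\Psi(v)\asymp\begin{cases}v^{\nu_s},&\nu_s<k,\\ v^k\log(1/v),&\nu_s=k,\\ v^k,&\nu_s>k.\end{cases}
$$

*These orders are attained with one station in (a), with $\nu_s+1$ stations in (b), and with at most $(\lfloor\nu_s\rfloor+2)^{k-1}$ stations in (c). The gain is bounded over all networks only in case (a).*

*Proof.* See Appendices B.1 and B.2. ∎

The networks in (c) work as follows when $k=2$. Put a few stations on a line with spacing $\delta$, and one more at distance $\delta^{\nu_s}$ from the line. A suitable contrast of their readings equals the derivative normal to the line plus a term caused by roughness at scale $\delta$. At a single time the two terms have the same size and cannot be told apart. However, the second fluctuates on the time scale $\delta^{\alpha_s}$, so the records allow it to be averaged away. The cluster measures a gradient for the true model, but not for a separable one.

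The matching lower bound rests on an inequality for purely spatial kriging. Write $V_\nu(S)=K(\lambda^{-\nu-d/2};S)$ for the Matérn kriging variance of smoothness $\nu$.

**Proposition 1.** *Let $\nu>1$ and let $m\ge1$ be an integer. There is $c=c(d,\nu,m)>0$ such that every finite $S\subset\mathbb R^d$ satisfies*
$$
V_{\nu+m}(S)\ge c\,V_\nu(S)^{m+1}.
$$
*For $d\ge2$, the exponent $m+1$ cannot be lowered.*

*Proof.* See Appendix B.2. ∎

### 3.2. Interpolation on regular grids

Unbounded gains do not occur on grids, but the gain does not disappear there either.

**Proposition 2.** *Let $S_h=h\mathbb Z^d\setminus\{0\}$. As $h\to0$, the ratio $V^{\rm sep}(S_h)/V^{\rm opt}(S_h)$ converges to a finite limit strictly greater than one.*

*Proof.* See Appendix B.3. ∎

### 3.3. Forecasting

**Theorem 2.** *The ratio $W^{\rm sep}(t)/W^{\rm opt}(t,S)$ is bounded over all horizons $t>0$ and all sets $S\ni0$. When the whole field is observed,*
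$$
\lim_{t\to0}\frac{W^{\rm sep}(t)}{W^{\rm opt}(t,\mathbb R^d)}
=G:=\frac{\sqrt\pi\,\Gamma(\alpha_t)}{\Gamma(\nu_t+1/2)\,\Gamma(\alpha_t-\nu_t)} . \tag{2}
$$
*We have $G=1$ for sub-critical and critical models, and $G>1$ for super-critical models. The same statements hold at each site of a smooth compact $d$-dimensional Riemannian manifold without boundary, for the DEMF built from its Laplacian.*

*Proof.* See Appendix B.4. ∎

The critical value of $\alpha_e$ was introduced as a branching point in the formula for $\nu_t$. Theorem 2 gives it a predictive meaning. It is exactly the point below which a site's own history ceases to be asymptotically sufficient for short-term forecasting.

### 3.4. Examples

For the plain diffusion models, both thresholds fall at the critical point, with opposite effects.

**Corollary 1.** *Consider DEMF$(1,2,\alpha_e)$ with $d\ge2$. If it is super-critical, then $G>1$ and the interpolation gain is bounded. Otherwise $G=1$ and the interpolation gain is unbounded.*

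*Proof.* Here $\nu_s=1+\alpha_e-d/2$, so super-critical means $\nu_s<1$. Apply Theorems 1 and 2. ∎

Table 1 lists some planar models. The letters B and D are the labels used by Lindgren et al. (2024).

**Table 1.** Best possible interpolation error and limiting forecast gain for $d=2$.

| $(\alpha_t,\alpha_s,\alpha_e)$ | Type | $\nu_t$ | $\nu_s$ | Order of $\Psi(v)$ | $G$ |
|---|---|---|---|---|---|
| $(1,2,1/2)$ | Super-critical diffusion | $1/4$ | $1/2$ | $v$ | $\sqrt\pi/\Gamma(3/4)^2\approx1.18$ |
| $(1,2,1)$ | Critical diffusion (B) | $1/2$ | $1$ | $v/\log(1/v)$ | $1$ |
| $(1,2,3/2)$ | Sub-critical diffusion | $1/2$ | $3/2$ | $v^{3/2}$ | $1$ |
| $(1,2,3)$ | Sub-critical diffusion | $1/2$ | $3$ | $v^2$ | $1$ |
| $(3/2,2,0)$ | Fractional diffusion | $1/2$ | $1$ | $v/\log(1/v)$ | $\pi/2$ |
| $(2,2,0)$ | Iterated diffusion (D) | $1$ | $2$ | $v^2\log(1/v)$ | $2$ |

Two stations attain the stated order for model B, and four attain it for model D.

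## 4. Discussion

Non-separability changes the forecast error of a DEMF by at most a constant factor, but it can change the order of the interpolation error. The reason for the latter is that each temporal frequency component is smoother in space than the field itself, by $\alpha_s/2$ derivatives. A record can therefore reveal spatial derivatives that a snapshot cannot.

These findings do not conflict with the scores of Lindgren et al. (2024). Their cross-validation removes one observation, so the rest of that station's record remains available. Our interpolation problem corresponds to removing the whole station. Proposition 2 suggests this as a way to distinguish the models. Theorem 2 is consistent with their finding that model D gave the best one-day forecasts.

The scope of the results should be kept in mind. The observations are exact and the records continuous. The extremal networks are very tightly clustered, so measurement error would limit the gain in practice. A separable model with a nugget does average over time; its observation covariance is not separable, and it lies outside our comparison. We have not determined the analogue of $\Psi$ at a fixed noise level, and Theorem 1 is proved only on $\mathbb R^d$.

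## Appendix A. Sobolev estimates

Write $\nu=\nu_s$, $\alpha_+=\alpha+\alpha_s/2=\alpha_e+\alpha_s\alpha_t$ and $f_\omega=f(\cdot,\omega)$. Then $f_\omega\le\lambda^{-\alpha_+}$.

For $\phi(x)=\int \mathrm e^{i\xi\cdot x}\hat\phi(\xi)\,d\xi$, the norm in $H^p$ is given by $\|\phi\|_p^2=\int|\hat\phi|^2\lambda^p\,d\xi$. The symbol $\nabla^m$ denotes the derivatives of order $m$. Let $\chi$ be a smooth radial cutoff with $0\le\chi\le1$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$.

Hilbert space duality gives
$$
K(w;S)=\sup\Big\{\frac{\phi(0)^2}{\int|\hat\phi|^2w^{-1}d\xi}:\ \phi\ne0\text{ real},\ \phi|_S=0\Big\}. \tag{3}
$$

For $0<h\le1$, let $\Phi_n(h)$ equal $h^{2\nu}$, $h^{2n}\log(2/h)$ or $h^{2n}$ according as $\nu<n$, $\nu=n$ or $\nu>n$. Splitting the integral at $|\xi|=1/h$ shows that, for integers $1\le n<\nu+1$,
$$
\int\min\{(h|\xi|)^{2n},(h|\xi|)^{2n-2}\}\lambda^{-\alpha}\,d\xi\lesssim\Phi_n(h). \tag{4}
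$$

### A.1. Test functions

**Lemma 3.** *Let $0<r\le1$, and let $\psi\in H^{\alpha_+}$ be real, non-zero and vanish on $S/r$. For $|\omega|\le r^{-\alpha_s}$,*
$$
K(f_\omega;S)\gtrsim r^{2\nu+\alpha_s}\,\psi(0)^2/\|\psi\|_{\alpha_+}^2 .
$$

*Proof.* For these frequencies, $1/f_\omega\lesssim(r^{-2}+|\xi|^2)^{\alpha_+}$. With $\phi=\psi(\cdot/r)$, the denominator in (3) is therefore $\lesssim r^{d-2\alpha_+}\|\psi\|^2_{\alpha_+}$. Finally, $2\alpha_+-d=2\nu+\alpha_s$. ∎

**Lemma 4.** *Let $0<p<m$ with $m$ an integer. Suppose that $\|\nabla^l w_j\|_0\le c_j2^{j(l-p)}$ for $l\in\{0,m\}$ and all $j\ge0$. Then $\|\sum_jw_j\|_p^2\le C\sum_jc_j^2$, where $C=C(d,p,m)$.*

*Proof.* Put $\rho_j(\xi)=2^{2jp}\{1+(2^{-j}|\xi|)^{2m}\}$. Then $\int\rho_j|\hat w_j|^2\le Cc_j^2$. Summing two geometric series gives $\sum_j\rho_j^{-1}\le C\lambda^{-p}$. By the Cauchy–Schwarz inequality, $\lambda^p|\sum_j\hat w_j|^2\le C\sum_j\rho_j|\hat w_j|^2$, and it remains to integrate. ∎

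The next lemma replaces $\phi^k$, which is generally no smoother than $\phi$, by a function with $k-1$ extra derivatives that still vanishes at the zeros of $\phi$.

**Lemma 5.** *Let $\nu>1$ and let $k\ge2$ be an integer. There are $a_0,C>0$, depending only on $d,\nu,k$, with the following property. If $\phi$ is real, $\|\phi\|_\alpha\le1$ and $0<a=\phi(0)\le a_0$, then there is a real function $\psi$ that vanishes wherever $\phi$ does and satisfies*
$$
\|\psi\|_{\alpha+k-1}\le C,\qquad \psi(0)\ge a^k/2 .
$$

*Proof.* Let $\hat\phi_j=\hat\phi\,\mathbf 1_{|\xi|\le2^j}$ and $b_j=\phi_{j+1}-\phi_j$ for $j\ge0$. Since $\nu>1$, the Cauchy–Schwarz inequality gives $\int|\xi||\hat\phi|\le C$. It also gives a constant $A$ for the first of the bounds
$$
\|\phi-\phi_j\|_\infty\le A2^{-j\nu},\qquad \|\nabla^m\phi_j\|_\infty\le C_m2^{j(m-1)}\quad(m\ge1).
$$
Moreover, $\|\nabla^mb_j\|_0\le C_mc_j2^{j(m-\alpha)}$ for $m\ge0$, where $\sum_jc_j^2\le1$. Define
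$$
\psi=\phi_0^k+\sum_{j\ge0}w_j,\qquad w_j=\chi_j\,(\phi_{j+1}^k-\phi_j^k),\qquad \chi_j=\chi\big(2^j\phi_j/(4A)\big).
$$
The series converges uniformly.

*Zeros.* If $\phi(x)=0$, then $|\phi_j(x)|\le A2^{-j}$, so $\chi_j(x)=1$ for every $j$. The series telescopes, and $\psi(x)=\phi(x)^k=0$.

*Smoothness.* We have
$$
w_j=2^{-j(k-1)}b_j\,F(2^j\phi_j,2^j\phi_{j+1}),\qquad F(y,z)=\chi\big(y/(4A)\big)\sum_{l=0}^{k-1}y^lz^{k-1-l}.
$$
The arguments of $F$ lie in the strip $|y-z|\le2A$, on which $F$ and each of its derivatives are bounded. The derivatives of order $m\ge1$ of these arguments are $O(2^{jm})$. By the chain rule, $F(2^j\phi_j,2^j\phi_{j+1})$ has derivatives of order $m$ that are $O(2^{jm})$, for every $m\ge0$. Leibniz's rule then gives
$$
\|\nabla^mw_j\|_0\le C_mc_j2^{j(m-\alpha-k+1)} .
$$
Lemma 4 bounds $\sum_jw_j$ in $H^{\alpha+k-1}$. The term $\phi_0^k$ is bounded in $L^2$ and has spectrum in $|\xi|\le k$, so it is also bounded in $H^{\alpha+k-1}$.

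*Value at the origin.* We have
$$
a^k-\psi(0)=\sum_j\{1-\chi_j(0)\}\{\phi_{j+1}(0)^k-\phi_j(0)^k\}.
$$
A term can be non-zero only if $|\phi_j(0)|>2A2^{-j}$, which forces $A2^{-j}<a$. For such $j$, both $|\phi_j(0)|$ and $|\phi_{j+1}(0)|$ are at most $2a$, so the term has modulus at most $Ca^{k-1}2^{-j\nu}$. Summing gives $|a^k-\psi(0)|\le Ca^{k-1+\nu}$. Since $\nu>1$, this is at most $a^k/2$ when $a_0$ is small enough. ∎

### A.2. Clusters that reveal derivatives

In the next lemma and in the constructions that use it, we translate coordinates so that the stations are near the origin and the target is $h\mathbf e$, for a unit vector $\mathbf e$.

**Lemma 6.** *Fix an integer $J\ge1$ with $J-1<\nu+\alpha_s/2$. Let $S_1,S_2,\dots$ be finite networks. Suppose that, for each $0\le j<J$, the distance in $L^2(\lambda^{-\alpha_+})$ from $(i\xi\cdot\mathbf e)^j$ to the span of $\{\mathrm e^{i\xi\cdot s}:s\in S_m\}$ tends to zero. Then, for the target $h\mathbf e$ with $0<h\le1$,*
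$$
\limsup_{m\to\infty}V^{\rm opt}(S_m)\le C\,\Phi_J(h),
$$
*where $C$ depends only on $J$ and the model parameters.*

*Proof.* For $1\le n\le J$, let
$$
T_n(\xi)=\mathrm e^{ih\xi\cdot\mathbf e}-\sum_{j<n}\frac{(ih\xi\cdot\mathbf e)^j}{j!},\qquad\text{so that}\qquad |T_n|\le2\min\{(h|\xi|)^n,(h|\xi|)^{n-1}\}.
$$
Since $f_\omega\le\lambda^{-\alpha_+}$, the upper limit of the kriging variance for $f_\omega$ is at most $\int|T_n|^2f_\omega\,d\xi$. That variance is also at most $g(\omega)$, which is integrable. Lemma 2 and the reverse Fatou lemma give
$$
\limsup_mV^{\rm opt}(S_m)\le\int\min_{1\le n\le J}\int|T_n|^2f\,d\xi\,d\omega .
$$
If $\nu\ge J$ or $\nu$ is not an integer, take $n=\min(J,\lceil\nu\rceil)$ at every frequency. The claim then follows from (4).

Otherwise $\nu$ is an integer below $J$. Take $n=\nu+1$ for $|\omega|\le h^{-\alpha_s}$ and $n=\nu$ at the other frequencies. With $\rho=h\lambda^{1/2}$, formula (1) gives
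$$
\int_{|\omega|\le h^{-\alpha_s}}f\,d\omega\lesssim\lambda^{-\alpha}\min(1,\rho^{-\alpha_s}),\qquad
\int_{|\omega|>h^{-\alpha_s}}f\,d\omega\lesssim\lambda^{-\alpha}\min(1,\rho^{\alpha_s(2\alpha_t-1)}).
$$
For $\varepsilon=\min\{2,\alpha_s,\alpha_s(2\alpha_t-1)\}$, the total is therefore at most a constant times
$$
\int\rho^{2\nu}\min(\rho^\varepsilon,\rho^{-\varepsilon})\lambda^{-\alpha}\,d\xi
=h^{2\nu}\int\min(\rho^\varepsilon,\rho^{-\varepsilon})\lambda^{-d/2}\,d\xi\lesssim h^{2\nu}=\Phi_J(h).\qquad∎
$$

## Appendix B. Collected proofs

### B.1. Proof of Theorem 1(a) and (b)

**Lower bounds.** Put $n=\lceil\nu\rceil$, so that $n=1$ or $d=1$. Order the stations by $|s_1|\le|s_2|\le\cdots$. Let $h_j=\min(|s_j|,1)$, with $h_j=1$ if there are fewer than $j$ stations, and define
$$
\Pi=(h_1\cdots h_{n-1})^2\,h_n^{2(\nu-n+1)} .
$$

Take $r=h_n$ and
$$
\psi(x)=\chi(x)\prod_{j:\,|s_j|<r}(x-s_j/r).
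$$
The product has at most $n-1$ factors and is empty when $n=1$. Thus $\|\psi\|_{\alpha_+}\lesssim1$. The function $\psi$ vanishes on $S/r$, and $|\psi(0)|=\prod_{j<n}(h_j/r)$. Integrating Lemma 3 over $|\omega|\le r^{-\alpha_s}$ and using Lemma 2 gives
$$
V^{\rm opt}(S)\gtrsim\Pi. \tag{5}
$$

To bound $V^{\rm sep}$, let $l$ be the number of indices $j\le n$ with $h_j<1$. Predict by polynomial extrapolation from $s_1,\dots,s_l$, using the zero predictor if $l=0$. For $d=1$, the spectral error $E(\xi)$ has modulus $h_1\cdots h_l$ times that of the divided difference of $x\mapsto\mathrm e^{i\xi x}$ at $0,s_1,\dots,s_l$. A divided difference of order $l$ of this function is bounded by $|\xi|^l$.

If $l<n$, then $l<\nu$, and hence $V^{\rm sep}\lesssim(h_1\cdots h_l)^2=\Pi$. If $l=n$, the recursion for divided differences gives the additional bound $2|\xi|^{n-1}/h_n$. Therefore
$$
|E(\xi)|\le2\,\frac{h_1\cdots h_{n-1}}{h_n^{n-1}}\min\{(h_n|\xi|)^n,(h_n|\xi|)^{n-1}\}.
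$$
For $n=1$, these bounds hold in every dimension, using the nearest station as the predictor.

By (4), $V^{\rm sep}\lesssim\Pi$ when $\nu<n$. When $\nu=n$ we have $\Pi\le h_n^2$, and so
$$
V^{\rm sep}\lesssim\Pi\log(2/h_n)\le\Pi\log(2/\Pi).
$$
Together with (5), this proves that the gain is bounded and $\Psi(v)\gtrsim v$ in (a), and that $\Psi(v)\gtrsim v/\log(1/v)$ in (b).

**Attainment in (a).** For small $v$, a single station at a suitable distance has $V^{\rm sep}=v$, and $V^{\rm opt}\le V^{\rm sep}$.

**Attainment in (b).** Now $\nu=n$. Let $h=2^{-N}$, take the target $h\mathbf e_1$, and let $S=\{j\delta\mathbf e_1:0\le j\le n\}$ with $n\delta\le h^2$.

As $\delta\to0$, dominated convergence gives $\{(\mathrm e^{i\delta\xi_1}-1)/\delta\}^j\to(i\xi_1)^j$ in $L^2(\lambda^{-\alpha_+})$ for $j\le n$. Lemma 6 with $J=n+1$ shows that $V^{\rm opt}\lesssim h^{2n}$ for sufficiently small $\delta$.

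Next put $w_j(x)=x_1^n\chi(2^jx)$ and
$$
\phi=\frac1N\Big(\sum_{j=0}^{N-1}w_j-\sum_{j=N}^{2N-1}w_j\Big).
$$
Then $\phi=0$ for $|x|\le h^2$, and $\phi(h\mathbf e_1)=h^n$. Scaling gives $\|\nabla^mw_j\|_0=C_m2^{j(m-\alpha)}$, so $\|\phi\|_\alpha^2\lesssim1/N$ by Lemma 4. By (3), $V^{\rm sep}\gtrsim h^{2n}\log(1/h)$.

Given a small $v$, choose the largest $N$ for which this lower bound, with its constant, is at least $v$. Then $h^{2n}\asymp v/\log(1/v)$, as required. ∎

### B.2. Proof of Theorem 1(c) and Proposition 1

We show that $\Psi(h^2)\asymp\Phi_k(h)$ for small $h$. The definition of $k$ gives
$$
k-2<\alpha_s/2\le k-1. \tag{6}
$$

**Lower bound.** Suppose that $V^{\rm sep}(S)\ge h^2$. By (3), there is a real $\phi$ that vanishes on $S$, with $\phi(0)=h$ and $\|\phi\|_\alpha\lesssim1$. For $h\le r\le1$, put $w(x)=\phi(rx)/r$. Then
$$
|w(0)|\le1,\qquad \int|\xi||\hat w|\,d\xi=\int|\xi||\hat\phi|\,d\xi\lesssim1,\qquad \int|\xi|^{2\alpha}|\hat w|^2\,d\xi\lesssim r^{2\nu-2}\le1 .
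$$

Split $w$ into its parts with frequencies $|\xi|>1$ and $|\xi|\le1$. The first part is bounded in $H^\alpha$, and hence uniformly. The second part therefore has a bounded value at $0$. It also has bounded derivatives of every positive order, by the middle estimate. It follows that $\|\chi w\|_\alpha\le C_1$, with $C_1$ independent of $S$, $h$ and $r$.

The function $\chi w/C_1$ vanishes on $S/r$ and equals $h/(C_1r)$ at the origin. Lemma 5 applies when $r\ge C_2h$, for a constant $C_2\ge1$. It gives a function $\psi$ that vanishes on $S/r$, with $\psi(0)\gtrsim(h/r)^k$. By (6), $\|\psi\|_{\alpha_+}\le\|\psi\|_{\alpha+k-1}\lesssim1$.

Apply Lemma 3 at the frequency $\omega=r^{-\alpha_s}$ and integrate using Lemma 2:
$$
V^{\rm opt}(S)\gtrsim\int_{C_2h}^1r^{2\nu+\alpha_s}\Big(\frac hr\Big)^{2k}r^{-\alpha_s-1}\,dr
=h^{2k}\int_{C_2h}^1r^{2\nu-2k-1}\,dr\asymp\Phi_k(h).
$$

**The extremal networks.** Fix $h\le1/2$ and the target $h\mathbf e_2$. Put $n=\lfloor\nu\rfloor+1$ and
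$$
Q_\delta=\{\delta\mathbf e_1,2\delta\mathbf e_1,\dots,n\delta\mathbf e_1,\ \delta^\nu\mathbf e_2\}.
$$
We use the Minkowski sum $S=Q_{\delta_1}+\dots+Q_{\delta_{k-1}}$, choosing $\delta_1,\delta_2,\dots$ successively and each sufficiently small. This network has at most $(n+1)^{k-1}$ stations.

*The optimal error.* The two functions
$$
D^0_\delta=\mathrm e^{i\delta^\nu\xi_2},\qquad
D^1_\delta=\delta^{-\nu}\big\{\mathrm e^{i\delta^\nu\xi_2}-1+(1-\mathrm e^{i\delta\xi_1})^n\big\}
$$
lie in the span of $\{\mathrm e^{i\xi\cdot s}:s\in Q_\delta\}$, because the constant terms in $D^1_\delta$ cancel. We claim that, for every fixed $q$ with $|q(\xi)|\le C(1+|\xi|)^{k-2}$,
$$
qD^p_\delta\to q\,(i\xi_2)^p\quad\text{in }L^2(\lambda^{-\alpha_+})\text{ as }\delta\to0,\qquad p=0,1. \tag{7}
$$

By (6), we can choose $\varepsilon>0$ with $\nu+\varepsilon\le n$ and $k-2+\varepsilon<\alpha_s/2$. Then $(1+|\xi|)^{k-2+\nu+\varepsilon}$ belongs to $L^2(\lambda^{-\alpha_+})$, and
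$$
\delta^{-\nu}|1-\mathrm e^{i\delta\xi_1}|^n\le2^n\delta^\varepsilon|\xi|^{\nu+\varepsilon}.
$$
The contribution of this term thus tends to zero. The remaining terms converge by dominated convergence, since $\delta^{-\nu}|\mathrm e^{i\delta^\nu\xi_2}-1|\le|\xi|$. This proves (7).

For $p_1,\dots,p_{k-1}\in\{0,1\}$, the product $\prod_lD_{\delta_l}^{p_l}$ lies in the span of $\{\mathrm e^{i\xi\cdot s}:s\in S\}$. Its difference from $(i\xi_2)^{\sum_lp_l}$ is
$$
\sum_{l=1}^{k-1}\Big(\prod_{j<l}D_{\delta_j}^{p_j}\Big)(i\xi_2)^{\sum_{j>l}p_j}\,\big\{D_{\delta_l}^{p_l}-(i\xi_2)^{p_l}\big\}.
$$
In the $l$th term, the factor before the braces grows with order at most $k-2$ and depends only on $\delta_1,\dots,\delta_{l-1}$. By (7), successive choices of the $\delta_l$ make all these differences arbitrarily small. We therefore obtain a sequence of networks satisfying Lemma 6 with $J=k$. Some member of it has $V^{\rm opt}\lesssim\Phi_k(h)$.

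*The separable error.* Let $Z_0=\{0\}$ and $Z_l=Q_{\delta_1}+\dots+Q_{\delta_l}$. In making the successive choices, we may also require the following for every $l$:

- $\delta_l^\nu\le\delta_l/8$, which is possible because $\nu>1$;
- $n\sum_{j>l}\delta_j\le\delta_l/8$;
- distinct points of $Z_{l-1}$ are at least $4n\delta_l$ apart;
- $n\sum_j\delta_j<h/2$.

Define
$$
B(x)=\sum_{l=1}^{k-1}\ \sum_{z\in Z_{l-1}}\delta_l^\nu\,\chi\big(2(x-z)/\delta_l\big),\qquad \phi(x)=x_2\chi(x)-B(x).
$$
By scaling, each term of $B$ has $H^\alpha$ norm $\lesssim\delta_l^{\nu+d/2-\alpha}=1$. The number of terms is bounded, so $\|\phi\|_\alpha\lesssim1$. Every term vanishes at the target, so $\phi(h\mathbf e_2)=h$.

Consider a station $s=c_1+\dots+c_{k-1}$ with $c_l\in Q_{\delta_l}$. At level $l$, only the centre $z=c_1+\dots+c_{l-1}$ can contribute to $B(s)$. If $c_l=\delta_l^\nu\mathbf e_2$, then $|s-z|\le\delta_l/4$ and the contribution is $\delta_l^\nu$. Otherwise $|s-z|\ge7\delta_l/8$ and the contribution is zero. Hence $B(s)$ equals the second coordinate of $s$, and $\phi(s)=0$.

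By (3), $V^{\rm sep}(S)\gtrsim h^2$. Taking $h$ to be a sufficiently large constant multiple of $\sqrt v$ completes the proof of Theorem 1(c).

**Proof of Proposition 1.** By (3), there is $\phi$ vanishing on $S$ with $\|\phi\|_\alpha=1$ and $\phi(0)^2=V_\nu(S)$, where $\alpha=\nu+d/2$. This value is bounded above independently of $S$. After multiplying $\phi$ by a fixed small constant, Lemma 5 applies with $k=m+1$. Using the resulting $\psi$ in (3) gives the inequality.

For sharpness, use the networks above with $\alpha_s=2m$, so that $k=m+1$ and $\alpha_+=\alpha+m$. They have $V_\nu\gtrsim h^2$. Along the sequence, the upper limit of $V_{\nu+m}$ is at most
$$
\int|T_k|^2\lambda^{-\alpha-m}\,d\xi\le4h^{2k}\int|\xi|^{2k}\lambda^{-\alpha-m}\,d\xi .
$$
The last integral is finite because $k<\nu+m$. ∎

### B.3. Proof of Proposition 2

Let $f_h$ denote (1) with $\lambda=h^2+|\xi|^2$. For $\theta\in[-\pi,\pi]^d$, put
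$$
F_h(\theta,\omega)=\sum_{j\in\mathbb Z^d}f_h(\theta+2\pi j,\omega),\qquad \bar F_h=\int F_h\,d\omega .
$$
Kolmogorov's interpolation formula states that a lattice field with spectral density $F$ has leave-one-out variance $(2\pi)^{2d}/\int F^{-1}d\theta$. Rescaling and Lemma 2 therefore give
$$
\frac{V^{\rm sep}(S_h)}{(2\pi)^{2d}h^{2\nu}}=\frac1{\int\bar F_h^{-1}d\theta},\qquad
\frac{V^{\rm opt}(S_h)}{(2\pi)^{2d}h^{2\nu}}=\int\frac{d\omega}{\int F_h^{-1}d\theta}.
$$
As $h\downarrow0$, $F_h$ increases to $F_0$. For $h\le1$, the reciprocals are bounded in $\theta$ by those for $h=1$. Both right-hand sides thus converge to their values at $h=0$. These are positive, and the first is finite because $\bar F_0\asymp|\theta|^{-2\alpha}$.

Let $q=\bar F_0^{-1}/\int\bar F_0^{-1}d\theta$, so that $\int q\,d\theta=1$. By the Cauchy–Schwarz inequality,
$$
\frac1{\int\bar F_0^{-1}d\theta}=\iint q^2F_0\,d\theta\,d\omega\ \ge\ \int\frac{d\omega}{\int F_0^{-1}d\theta}.
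$$
Equality would require $qF_0(\cdot,\omega)$ to be constant for almost every $\omega$. For fixed $\omega\ne0$, however, this function is positive and is $O(|\theta|^{2(\alpha-\alpha_e)})$ as $\theta\to0$. Since $\alpha>\alpha_e$, the inequality is strict. ∎

### B.4. Proof of Theorem 2

We use the classical prediction formula (Dym and McKean, 1976). Let $w$ be even and integrable, with $\int|\log w|/(1+\omega^2)\,d\omega<\infty$. Then
$$
H(z)=\exp\Big\{\frac1{2\pi}\int\frac{z}{z^2+\omega^2}\log w(\omega)\,d\omega\Big\},\qquad \operatorname{Re}z>0, \tag{8}
$$
is the Laplace transform of a real function $\kappa\in L^2(0,\infty)$, and
$$
K(w;(-\infty,-t])=2\pi\int_0^t\kappa(r)^2\,dr .
$$
For $w=(\omega^2+\mu^2)^{-\alpha_t}$, we have $H=(z+\mu)^{-\alpha_t}$ and $\kappa(r)=r^{\alpha_t-1}\mathrm e^{-\mu r}/\Gamma(\alpha_t)$. We also use Potter's bounds and Karamata's theorem for regularly varying functions (Bingham et al., 1987, Section 1.5).

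**Reduction to relaxation rates.** Define
$$
M(x)=\int_{\lambda^{\alpha_s/2}\le x}\lambda^{-\alpha_e}\,d\xi .
$$
By Lemma 2, with $W^{\rm opt}(t)=W^{\rm opt}(t,\mathbb R^d)$,
$$
g(\omega)=\int\frac{dM(\mu)}{(\omega^2+\mu^2)^{\alpha_t}},\qquad
W^{\rm opt}(t)=\frac{2\pi}{\Gamma(\alpha_t)^2}\int_0^tr^{2\alpha_t-2}\int\mathrm e^{-2\mu r}\,dM(\mu)\,dr. \tag{9}
$$
As $x\to\infty$, $M$ grows as a power in the super-critical case, grows logarithmically in the critical case, and converges in the sub-critical case. In each case it is regularly varying with index
$$
\vartheta=\max\{0,(d-2\alpha_e)/\alpha_s\}=2\alpha_t-1-2\nu_t .
$$

On a compact manifold, let $(\lambda_j,E_j)$ be the normalised eigenpairs of $1-\Delta$. The coefficients of $u$ in this basis are independent processes, and observing the field reveals each of them. Thus (9) holds at the site $s$ with
$$
M(x)=\sum_{\lambda_j^{\alpha_s/2}\le x}\lambda_j^{-\alpha_e}E_j(s)^2 .
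$$
The local Weyl law, $\sum_{\lambda_j\le x}E_j(s)^2\sim cx^{d/2}$ (Hörmander, 1968), and summation by parts give the same index $\vartheta$. The rest of the proof uses only (9) and this index.

Put $b=\nu_t+1/2=\alpha_t-\vartheta/2$. Integrate by parts in $\mu$ and apply dominated convergence, justified by Potter's bounds. As $\omega\to\infty$ and $r\to0$, this gives
$$
g(\omega)\sim\frac{\Gamma(1+\vartheta/2)\Gamma(b)}{\Gamma(\alpha_t)}\,\omega^{-2\alpha_t}M(\omega),\qquad
\int\mathrm e^{-2\mu r}dM(\mu)\sim2^{-\vartheta}\Gamma(1+\vartheta)M(1/r). \tag{10}
$$
Karamata's theorem then yields
$$
W^{\rm opt}(t)\sim\frac{2\pi\,2^{-\vartheta}\Gamma(1+\vartheta)}{(2b-1)\Gamma(\alpha_t)^2}\,t^{2\alpha_t-1}M(1/t). \tag{11}
$$

**The separable forecast.** Let $g_t(\omega)=g(\omega/t)/g(1/t)$, and let $H_t$ and $\kappa_t$ correspond to it through (8). A change of variables gives
$$
W^{\rm sep}(t)=2\pi\,t^{-1}g(1/t)\int_0^1\kappa_t(r)^2\,dr .
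$$
By (10), $g_t(\omega)\to|\omega|^{-2b}$ for $\omega\ne0$. Fix $0<\varepsilon<2b-1$. The function $g$ is positive, bounded and decreasing in $|\omega|$. Potter's bounds therefore give, uniformly for $t\le1$,
$$
c\min(1,|\omega|^{-2b-\varepsilon})\le g_t(\omega)\le C|\omega|^{-2b-\varepsilon}(1+\omega^2)^\varepsilon .
$$

Dominated convergence in (8) shows that $H_t(z)\to z^{-b}$. Since $\log|H_t|^2$ is the Poisson integral of $\log g_t$, we also have
$$
|H_t(z)|^2\le C|z|^{-2b-\varepsilon}|1+z|^{2\varepsilon}.
$$
This bound is integrable along $\operatorname{Re}z=1$, so $H_t\to z^{-b}$ in $L^2$ on that line. By Plancherel's theorem, $\kappa_t\to r^{b-1}/\Gamma(b)$ in $L^2(0,1)$. Using (10) again,
$$
W^{\rm sep}(t)\sim\frac{2\pi\,\Gamma(1+\vartheta/2)}{(2b-1)\Gamma(\alpha_t)\Gamma(b)}\,t^{2\alpha_t-1}M(1/t). \tag{12}
$$

**Conclusion.** Divide (12) by (11), and use the duplication formula
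$$
\Gamma(1+\vartheta)=2^\vartheta\pi^{-1/2}\,\Gamma(1/2+\vartheta/2)\,\Gamma(1+\vartheta/2).
$$
Since $1/2+\vartheta/2=\alpha_t-\nu_t$, the limit is (2).

If $\vartheta=0$, then $G=1$. If $\vartheta>0$, the numbers $\nu_t+1/2$ and $\alpha_t-\nu_t$ lie strictly between $1/2$ and $\alpha_t$, and their sum is $\alpha_t+1/2$. Strict log-convexity of $\Gamma$ then gives $G>1$.

Finally, $W^{\rm opt}(t,S)\ge W^{\rm opt}(t)$ for every $S$. The function $W^{\rm opt}(t)$ is positive and increasing, while $W^{\rm sep}(t)$ is at most the variance of the field. The gain is thus bounded for $t$ bounded away from zero, and (2) bounds it near zero. ∎
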